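# Normalized Cuts and Honeycombs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the smallest $k$-way normalized cut of an $n\times n$ image when the number of segments and their average size both grow and the weighting function stays fixed. The image is bounded and almost everywhere continuous. The spatial weights are symmetric, have finite range, and connect nearest neighbors. The minimum is asymptotic to a constant times $k^{3/2}/n$, and the constant depends only on a convex polygon $K$ determined by the weights. We prove that a honeycomb of rounded hexagons gives the exact constant whenever $K$ is sufficiently close to an ellipse. This covers the Gaussian weights of Shi and Malik once their radius and width exceed an absolute threshold, which we do not compute. We also prove that some restriction on $K$ is necessary. For certain weights with all the symmetries of the pixel grid, alternating convex and nonconvex segments beats every honeycomb.

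**Index Terms**—Normalized cut, superpixels, honeycomb problem, Cheeger clusters, anisotropic perimeter.

## 1 Introduction

More than 25 years ago, Shi and Malik [17] proposed judging a segmentation by its normalized cut. They wanted a criterion free of the minimum cut's bias toward small sets. Every criterion has preferences of its own, however, and they show where the image offers no boundary to follow. This is the usual situation when the number of segments is large, as in the computation of superpixels [16]. Two questions arise:

1. What is the optimal value of the criterion when there are many segments?
2. Can that value be reached by repeating one convex segment across the image?

The honeycomb theorem [11] suggests hexagons, but it does not apply. The segments of a normalized cut may have different sizes. They may also leave gaps, since all the gaps can be collected into one further segment. Finally, a fixed weighting function on a pixel grid measures boundary length in a polygonal norm.

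We determine the asymptotic value, and answer the second question affirmatively, for all weighting functions that are close enough to isotropic. We then show that the answer to the second question is negative for some other weighting functions.

Section 2 formulates a packing problem and states the results. Section 3 proves the sharp lower bound, and Section 4 gives the counterexample. The relationship to the eigenvalue relaxation is discussed in Section 5, and earlier work in Section 6. We conclude in Section 7. The passage from pixels to packings is proved in the Appendix.

## 2 Segmentation as a Packing Problem

A *stencil* is a finitely supported function $w:\mathbb Z^2\to[0,\infty)$ with $w(z)=w(-z)$ that is positive at the four nearest neighbors of the origin. Given a feature map $F$ on $[0,1]^2$, join pixels $p,q\in\{1,\dots,n\}^2$ with weight

$$w(p-q)\,e^{-\|F(p/n)-F(q/n)\|^2/\sigma_I^2}.$$

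The choice in [17] is $w(z)=e^{-|z|^2/\sigma_X^2}$ for $|z|<r$, and zero otherwise. We write

$$Ncut_k=\min\sum_{i=1}^k\frac{cut(A_i,V-A_i)}{assoc(A_i,V)},$$

where the minimum is over partitions of the pixel set $V$ into $k$ nonempty sets.

Now let $K$ be a planar convex body, symmetric about the origin. For a set $A$ of finite perimeter and positive area $|A|$, with outer normal $\nu$, define

$$P(A)=\int_{\partial^*A}\max_{\xi\in K}\xi\cdot\nu\,ds,\qquad h(A)=\frac{P(A)}{|A|}.$$

A *periodic packing* is a lattice-periodic family of disjoint bounded sets of this kind, called *cells*. Let $A_1,\dots,A_k$ be the cells of one period and $S$ the area of the period. Taking the infimum over all periodic packings, define

$$opt(K)=\inf\ \sqrt{S/k}\cdot\frac1k\sum_i h(A_i).$$

**Proposition 1.** *Fix a stencil $w$, a number $\sigma_I>0$, and a bounded, almost everywhere continuous $F$. Let*

$$K_w=\frac1{2\sum_z w(z)}\sum_z w(z)\,[-z,z],$$

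*a Minkowski sum of segments. If $k\to\infty$ and $k/n^2\to0$, then*

$$Ncut_k=(1+o(1))\,opt(K_w)\,k^{3/2}/n.$$

Let $a(K)$ be the least area of a centrally symmetric convex hexagon containing $K$. The *honeycomb value* is

$$hex(K)=\sqrt{|K|}+\sqrt{a(K)}.$$

**Theorem 1.** *There is an absolute constant $\eta>0$ such that $opt(K)=hex(K)$ whenever $E\subset K\subset(1+\eta)E$ for some ellipse $E$ centered at the origin.*

No smoothness of $K$ is assumed, so the theorem applies to polygons. For the stencil of [17], the support function of $K_w$ is a Riemann sum for a rotation-invariant integral. After rescaling, $K_w$ therefore tends to a disk as $\min(r,\sigma_X)\to\infty$.

**Corollary.** *There is an absolute $r_0$ such that, for the stencil of [17] with fixed $r,\sigma_X\ge r_0$, and under the hypotheses of Proposition 1,*

$$Ncut_k=(1+o(1))\Big(\sqrt{|K_w|}+\sqrt{a(K_w)}\Big)\frac{k^{3/2}}n .$$

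**Theorem 2.** *Let $K_u$ be the octagon with vertices $(\pm1,0)$, $(0,\pm1)$, and $(\pm1,\pm1)/(1+u)$. As $u\downarrow0$,*

$$opt(K_u)\le hex(K_u)-\frac{u^2}{128}+O(u^3).$$

*In particular, there are stencils invariant under the symmetries of the square for which $opt(K_w)<hex(K_w)$.*

### 2.1 The Honeycomb Value

Let $H$ be a minimal hexagon for $K$, and put $s=\sqrt{|K|/|H|}$. The mixed area of $H$ and $K$ is $|H|$. Hence the rounded hexagon $sH+K$ has area and perimeter both equal to $2|K|+2s|H|$. It lies in $(1+s)H$, which tiles the plane and has area $hex(K)^2$. Thus

$$opt(K)\le hex(K).\tag1$$

No packing by translates of one convex set $A$ does better. To see this, replace $A$ by $(A-A)/2$. This preserves the packing and the perimeter, and does not decrease the area. By Fejes Tóth's theorem [9], the new set lies in a symmetric hexagon $H'$ whose area is at most the area per cell.

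By [12], the least value of $h$ on subsets of $H'$ is $1/\rho$, where $\rho$ is such that $H''=\{x:x+\rho K\subset H'\}$ has area $\rho^2|K|$. The hexagon $H'$ contains the sum of $H''$ and the parallel hexagon circumscribed about $\rho K$. The Brunn–Minkowski inequality gives $\sqrt{|H'|}\ge\rho\,hex(K)$, as claimed.

Both $opt$ and $hex$ are monotone and homogeneous in $K$, and hence continuous. Both are invariant under area-preserving linear maps.

## 3 The Lower Bound

The proof of Theorem 1 has the following steps:

1. Choose an optimal packing on a large torus.
2. Compute the total area of its cells by a determinant identity. The result contains a nonnegative surplus.
3. Bound the area of the gaps from below, with errors caused by unequal cells.
4. Show that the surplus pays for the errors.

Let $B$ be the closed unit disk. By invariance and continuity, we may assume that $B\subset\operatorname{int}K$, that $K\subset(1+2\eta)B$, and that $\partial K$ is smooth with positive curvature. Write $a=a(K)$ and $\tau=a-|K|$.

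In this section, $C$ and $c$ denote positive absolute constants. The symbol $\varepsilon$ denotes quantities that tend to zero with $\eta$, uniformly in everything else.

Give each cell the score $\omega(A)=1-2\log h(A)$. Let $1/\gamma$ be the supremum of $\sum_i\omega(A_i)/S$ over periodic packings. Wulff's inequality $P(A)^2\ge4|K||A|$ gives $\omega(A)\le h(A)^{-2}\le|A|/(4|K|)$. Together with the honeycomb above, this shows that $12<\gamma<14$.

Any packing can be dilated so that the geometric mean of the $h(A_i)$ is 1, and then $S/k\ge\gamma$. Hence $opt(K)\ge\sqrt\gamma$. By (1), it suffices to prove that $\sqrt\gamma\ge hex(K)$.

### 3.1 Optimal Packings

Take a square torus of side $R$ and area $S=R^2$. We will let $R\to\infty$ with $K$ fixed. Maximize $\sum\omega(A_i)$ over all finite families of disjoint sets, each of area at most $S/2$.

Only sets of positive score matter. The isoperimetric inequality on the torus gives $|A|\ge c$ and $\omega(A)\le C+\log|A|$ for such sets. A maximizer $A_1,\dots,A_k$ with positive scores therefore exists, by compactness and lower semicontinuity of perimeter. Comparison with large pieces of periodic packings gives $\sum\omega(A_i)\ge S/\gamma-o(S)$.

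Write $P_i=P(A_i)$, $\rho_i=|A_i|/P_i$, and $\omega_i=1+2\log\rho_i$. Let $\chi_i$ be the Euler characteristic of $A_i$. On $\partial A_i$, let $\xi_i$ be the point of $\partial K$ with the same outer normal. The next lemma adapts arguments of [7] and [5].

**Lemma 1.** *For large $R$, the following hold.*

1. *$e^{-1/2}<\rho_i\le C$.*
2. *Each cell is connected, has a $C^{1,1}$ boundary, and has $|\chi_i|\le1$. All but $O(R)$ cells are topological disks.*
3. *The boundary of $A_i$ consists of finitely many free arcs, which are translates of arcs of $\rho_i\partial K$, and contact arcs, each shared with one other cell and possibly reduced to a point. On an arc shared with $A_j$,*

$$d\xi_i=\kappa_{ij}\,dx,\qquad \kappa_{ij}=\frac{1/|A_i|-1/|A_j|}{1/P_i+1/P_j}.\tag2$$

*Proof.* Suppose $h(A_i)\le1$. Cut $A_i$ by a randomly shifted grid whose mesh is a large absolute constant. For some shift, the pieces have total perimeter at most $1.1|A_i|$. Pieces with $h\le1.5$ then carry at least a quarter of the area. There are at least $c|A_i|$ of them, and each scores more than $0.18$. Maximality gives $c|A_i|\le C+\log|A_i|$, so $|A_i|\le C$. This proves part 1.

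Every cell has $\omega_i\le|A_i|/12$. For cells of bounded area this is the isoperimetric inequality, and larger cells have $\omega_i\le1$. If a cell had area $S/2$, the total score would be at most $1+S/24$, which is too small. So the area constraint is inactive.

By maximality, $P(G)\ge h(A_j)|G|$ for all $G\subset A_j$. For any set $G$, the inequality $P(G\setminus A_j)+P(A_j\setminus G)\le P(G)+P(A_j)$ then yields

$$P(G\setminus A_j)\le P(G)+\sqrt e\,|G\cap A_j|.$$

Let $G$ differ from $A_i$ only in a small disk. Remove the other cells from $G$ and use the result in place of $A_i$. Maximality gives

$$P(A_i)\le P(G)+\sqrt e\,|G\triangle A_i|.$$

For a smooth body $K$ of positive curvature, a planar set with this property has a $C^1$ boundary [1]. The same inequality bounds the first variation, so the boundary is $C^{1,1}$. In particular, no point lies on three cells.

Write $d\xi_i=\kappa_i\,dx$ almost everywhere. Moving all cells along an arbitrary smooth vector field shows that

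$$\sum_i\Big(\frac1{|A_i|}-\frac{\kappa_i}{P_i}\Big)\nu_i\,ds\big|_{\partial A_i}=0 .$$

Thus $\kappa_i=1/\rho_i$ away from the other cells. Almost everywhere on a common boundary we have $\nu_j=-\nu_i$ and $\kappa_j=-\kappa_i$, which gives (2).

Near a contact point, the two boundaries are graphs. Their difference is strictly convex wherever it is positive, so its zero set is a point or an interval. Compactness proves part 3. A free arc cannot close up, because $h(\rho_iK)=2/\rho_i$.

A disconnected cell could be improved, either by keeping its best component or, if all components have the same ratio, by counting them separately.

Suppose a cell has a disk-shaped hole and another boundary curve. Translate the hole, together with its contents, until it first touches another boundary curve of the cell. The new family is again a maximizer, but it violates the regularity just proved.

Each cell is therefore a disk, a noncontractible annulus, or the complement of a disk. There is at most one cell of the last kind. Each annulus has perimeter at least $R$, while $\sum P_i\le\sqrt e\,S$. This proves part 2. □

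### 3.2 The Area of the Cells

Put $P_*=2\sqrt{|K|\gamma}$ and $\varphi(s)=s-1-\log s\ge0$. Define

$$x_i=\frac{P_*}{P_i},\qquad y_i=\frac{|A_i|}{P_*},\qquad D_i=\varphi(y_i)+\tfrac12\varphi(x_i^2),\qquad \mathcal D=P_*\sum_iD_i .$$

Note that $\rho_i=x_iy_i$. The quantity $\mathcal D$ is the surplus.

**Lemma 2.** *Both $k$ and $\sum\omega_i$ equal $S/\gamma+o(S)$, and*

$$\sum_i|A_i|=P_*k+\mathcal D+o(S).\tag3$$

*Proof.* Extend $\xi_i$ to a Lipschitz map on $A_i$. Consider the vector-valued one-form that equals $dx/|A_i|-d\xi_i/P_i$ on $A_i$ and vanishes on the gaps. By Lemma 1, its tangential components agree across every arc, so it is closed. It is therefore the differential of a Lipschitz map $\Phi(x)=Mx+(\text{periodic})$, where

$$SM=kI-\sum_i\frac1{P_i}\int_{\partial A_i}\xi_i\nu_i^T\,ds .$$

In particular, $\operatorname{tr}M=k/S$.

We have $\int_{A_i}\operatorname{div}\xi_i=P_i$ and $\int_{A_i}\det D\xi_i=|K|\chi_i$. Hence

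$$\int_{A_i}\det D\Phi=\frac1{|A_i|}-\frac1{|A_i|}+\frac{|K|\chi_i}{P_i^2}.$$

The integral of $\det D\Phi$ over the torus depends only on $M$, so

$$|K|\sum_i\chi_i/P_i^2=S\det M.\tag4$$

Now apply the linear map $I+sX$ to the torus and its cells, for a fixed matrix $X$ and small $s$. Discarding the $O(R)$ cells that are not disks leaves a periodic packing. The total score is therefore at most $S\det(I+sX)/\gamma+O(R)$, with equality up to $o(S)$ at $s=0$.

The score has derivative $2\operatorname{tr}(X(kI-SM))$ at $s=0$, and its second derivative is $O(S)$. It follows that $2(kI-SM)=SI/\gamma+o(S)$. Taking traces gives $k=S/\gamma+o(S)$, and then $M\to I/(2\gamma)$.

By (4), $\sum x_i^2=k+o(S)$. Also $\sum\log\rho_i=(\sum\omega_i-k)/2=o(S)$. Summing the identity $y_i=D_i+\frac32-\frac12x_i^2+\log\rho_i$ gives (3). □

### 3.3 A Measure on Directions

We will charge the area of the gaps to the directions along the free arcs. For the disk, the charge can be uniform. For general $K$, it must be sharp for every minimal hexagon and still have bounded density.

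For an interval $\alpha$ of polar angles, let $\sec(\alpha)$ be the area of the corresponding sector of $K$. The *kite* of a $C^1$ convex body over $\alpha$ is the quadrilateral bounded by the two extreme radii and the tangents at their endpoints. Set

$$\beta=\frac{2\sqrt3-\pi}{2\pi}=0.0513\ldots,\qquad t_0=\Big(\frac16-\beta\Big)\frac\pi3 .$$

**Lemma 3.** *There are a symmetric $C^1$ convex body $K'$ with $B\subset K'\subset K$, a number $t=t_0+\varepsilon$, and a $\pi$-periodic signed measure $\mu$ on polar angles with the following properties.*

1. *The density of $\mu$ lies in $[-\varepsilon,1+\varepsilon]$, and $\mu(\alpha)=|\alpha|/6+\varepsilon$ for $|\alpha|\le\pi$.*
2. *A full turn has measure $\tau+6t$.*
3. *If $\pi/6\le|\alpha|\le\pi/2$, the area $L(\alpha)$ of the kite of $K'$ satisfies $L(\alpha)-\sec(\alpha)\ge\mu(\alpha)-t$.*

*Proof.* Let $K'$ be the union of all disks of radius $1/6$ contained in $K$. Its curvature is at most 6. We first show that $a(K')=a$.

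A minimal hexagon for $K'$ is nearly regular. Suppose one of its sides does not support $K$. Write $K'=K_0+\frac16B$, where $K_0$ is the inner parallel body of $K$. The extreme normals at any boundary point of $K_0$ are directions in which the support functions of $K'$ and $K$ agree. The normal of our side must therefore be interior to the normal cone at a vertex of $K_0$. So the side rolls locally on a circle of radius $\varrho=1/6$.

Let $l_\pm$ be the distances from the point of tangency to the ends of the side, and let $\theta_\pm$ be the exterior angles there. Under rolling, the second derivative of the area is

$$\sum_\pm l_\pm(\varrho-l_\pm\cot\theta_\pm).\tag5$$

This is negative, because $l_\pm\cot\theta_\pm=1/3+\varepsilon$. Rolling the side and its opposite contradicts minimality. Hence $a(K')=a$.

Call an interval *admissible* if its length lies in $[\pi/6,\pi/2]$. A *chain* is a sequence of consecutive admissible intervals. It is *closed* if its total length is a multiple of $\pi$.

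We claim that any collection of closed chains with $3m$ intervals in all, and total length $m\pi$, satisfies $\sum L\ge ma/2$. This is Dowker's uncrossing argument [8]. For nested intervals, $b_1\le b_2<b_3\le b_4$, we have

$$L[b_1,b_4]+L[b_2,b_3]\ge L[b_1,b_3]+L[b_2,b_4].$$

Indeed, the parts outside $K'$ of the two kites on the right lie in the first kite on the left, and their intersection is the corresponding part of the second.

Extend the collection $\pi$-periodically, and uncross strictly nested pairs. This preserves admissibility and decreases the sum of the squared lengths, so the process ends. At the end, each interval advances by $m$ places in the ordered multiset of endpoints, which has $3m$ points per period. The collection thus splits into $m$ triples of total length $\pi$. Each triple gives half of a symmetric hexagon circumscribed about $K'$. This proves the claim.

To a closed chain with $q$ intervals and length $m\pi$, associate the numbers $q-3m$ and $\sum L-ma/2$. By the claim, whenever a nonnegative integer combination of the first numbers vanishes, the same combination of the second is nonnegative. Both signs of $q-3m$ occur. So there is a number $t$ such that every closed chain satisfies

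$$\sum L-ma/2+t(q-3m)\ge0.$$

Define $\lambda$ by $2\pi\lambda=a+6t$, and put $\tilde L(\alpha)=L(\alpha)-\lambda|\alpha|+t$. Then $\sum\tilde L\ge0$ on closed chains.

We have $L(\alpha)=\tan(|\alpha|/2)+\varepsilon$. Testing on chains of equal intervals, with lengths on either side of $\pi/3$, shows that $\lambda=2/3+\varepsilon$ and $t=t_0+\varepsilon$. Up to $\varepsilon$, then, $\tilde L$ is the excess of $\tan(\theta/2)$ over its tangent line at $\pi/3$.

Let $U(b)$ be the infimum of $\sum\tilde L$ over all chains ending at $b$, including the empty chain. Any chain can be closed by adding $q$ equal intervals, for any large $q$, at a cost of at most $q\varepsilon+C/q$. Hence $U$ is $\pi$-periodic and tends to zero uniformly with $\eta$. Moreover,

$$U(b)=\min\Big\{0,\ \inf_{b'}\big(U(b')+\tilde L[b',b]\big)\Big\}.\tag6$$

Only values $b-b'=\pi/3+\varepsilon$ matter in this infimum. For these values,

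$$\partial_bL[b',b]=\tfrac12|\xi(b)|^2+\tfrac12\,l^2\,\vartheta'(b).$$

Here $\xi(b)\in\partial K'$ has polar angle $b$ and normal angle $\vartheta(b)$, and $l=1/\sqrt3+\varepsilon$ is the length of the tangent side of the kite. Since $0\le\vartheta'\le6+\varepsilon$, this derivative lies in $[\frac12-\varepsilon,\frac32+\varepsilon]$.

By (6), $U$ is Lipschitz and $\lambda+U'$ lies in the same range. Define

$$\mu[b',b]=\lambda(b-b')+U(b)-U(b')-\sec[b',b].$$

Parts 1 and 2 follow at once, and part 3 follows from (6). □

### 3.4 The Area of the Gaps

Each gap is bounded by free arcs that meet in cusps. Attach to every free arc an abstract copy of its sector of $\rho_iK$. At a cusp, $\xi_j=-\xi_i$, so the two adjoining radii form a straight segment. The result is a compact flat surface $W$ with polygonal boundary. Its vertices are the centers of the sectors, and directions on it are well defined.

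Double $W$ along its boundary. The Euclidean disks of radius $\rho_i$ about the vertices are embedded and pairwise disjoint. We use the weighted Voronoi decomposition of such a surface [3], [4], obtained by minimizing the *power* $\operatorname{dist}^2-\rho_i^2$. It has the following properties:

- Each Voronoi region develops as a convex polygon in the tangent cone at its vertex, and contains that vertex's disk.
- The dual Delaunay tessellation has convex polygonal faces. Its edges are perpendicular to the corresponding Voronoi sides.
- The Voronoi vertex dual to a face is the point of equal power for the vertices of that face.

Every boundary segment of $W$ is a Delaunay edge. To see this, consider the point on it where the powers of its two ends agree. This point is within $C\eta$ of both end disks. A third geodesic of no larger power would give, after developing a neighborhood of the point, three disjoint disks of radius at least $0.6$ within $C\eta$ of one point. That is impossible.

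Triangulate the Delaunay faces in $W$ by diagonals, and mirror the triangulation in the other copy. Each corner of a triangle in $W$ belongs to a cell $A_i$. It spans an interval $\alpha$ of polar angles, of length $\theta$. Let $n_i$ be the number of corners belonging to $A_i$.

Fix a small absolute constant $\delta$, to be chosen before $\eta$. Call a corner *bad* if $|\theta-\pi/3|>\delta$ or $|\log\rho_i|>\delta$. Let $N$ be the number of bad corners, and let $\Psi$ be the sum of $(\theta-\pi/3)^2$ over them.

Let $\bar\rho_i$ be the point of $[e^{-\delta},e^\delta]$ nearest to $\rho_i$, and put $g_i=2\bar\rho_i^2\log(\rho_i/\bar\rho_i)$. The function $\bar\rho^2+g$ is convex in $\log\rho$, and its tangent at $\rho=1$ gives

$$\bar\rho_i^2+g_i\ge\omega_i.\tag7$$

**Lemma 4.** *The total area $\mathcal G$ of the gaps satisfies*

$$\mathcal G\ge\sum_{\rm corners}\Big[\bar\rho_i^2\big(\mu(\alpha)-t\big)+\beta\theta g_i\Big]+c\Psi-\varepsilon N.\tag8$$

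*Proof.* At each corner, take the kite of the Euclidean disk. Its area is $\rho_i^2\tan(\theta/2)$. It lies in the Voronoi region of its vertex, because every side of that region is perpendicular to a Delaunay edge and at distance at least $\rho_i$. These kites therefore have disjoint interiors.

Call a triangle *regular* if neither it nor any of its three neighbors has a bad corner. At most $12N$ corners lie in triangles that are not regular.

In a triangle without bad corners, the point of equal power is interior. So a regular triangle is cut by Voronoi edges into three pieces, each in the Voronoi region and the angular range of one of its corners. No kite from another triangle overlaps it.

In a regular triangle, replace the Euclidean kites by the kites of $\rho_iK'$. These lie in the triangle, which is nearly equilateral with radii near 1. Any two of them are separated by the parallel tangents at the points where their common edge leaves the two sectors of $K'$. Here we use $K'\subset K$ and the disjointness of the attached sectors.

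Now subtract the sector area $\rho_i^2\sec(\alpha)$ at each corner. By Lemma 3, a corner of a regular triangle contributes at least $\rho_i^2(\mu(\alpha)-t)$. At such a corner, $\bar\rho_i=\rho_i$ and $g_i=0$.

Every other corner contributes $\rho_i^2f(\theta)+\varepsilon$, where $f(\theta)=\tan(\theta/2)-\theta/2$. The power series of $f$ has nonnegative coefficients, so $\log(f(\theta)/\theta)$ is convex in $\log\theta$. Also $f(\pi/3)=\beta\pi/3$ and $f'(\pi/3)=1/6$. Using this convexity and $v\ge1+\log v$, we obtain, for every $s>0$,

$$\begin{aligned}s^2f(\theta)&\ge\beta\theta(1+2\log s)+\beta\theta\log\frac{f(\theta)}{\beta\theta}\\&\ge\beta\theta(1+2\log s)+\Big(\frac16-\beta\Big)\theta\log\frac{3\theta}\pi\\&\ge\frac\theta6-t_0+2\beta\theta\log s+c\Big(\theta-\frac\pi3\Big)^2 .\end{aligned}$$

Take $s=\rho_i/\bar\rho_i$, multiply by $\bar\rho_i^2$, and apply Lemma 3. Summing over corners gives (8). □

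### 3.5 Paying for the Errors

Consider a contact arc $e$ between $A_i$ and $A_j$, labeled so that $\kappa_{ij}\ge0$. Let $\ell_e$ be its length in the perimeter $P$. As $\partial A_i$ is traversed along $e$, the polar angle of $\xi_i$ advances through an interval of length $s_e$ and measure $\mu_e$. For $A_j$, both quantities change sign.

Since $\xi_i\times d\xi_i=\kappa_{ij}\,\xi_i\times dx$ and $|\xi_i|\ge1$, we have

$$0\le s_e\le\kappa_{ij}\ell_e,\qquad -\varepsilon s_e\le\mu_e\le(1+\varepsilon)s_e .$$

The total advance around $\partial A_i$ is $2\pi\chi_i$. Thus the corner angles of all cells sum to $2\pi\sum\chi_i$, and counting triangles gives $\sum(n_i-6\chi_i)=0$.

Group (8) by cells, and use (7) and $2\pi\beta=\tau+\varepsilon$. This gives

$$\mathcal G\ge\tau\sum_i\omega_i-\sum_eE_e-C\delta\sum_i|n_i-6\chi_i|+c\Psi-\varepsilon\Big(N+\sum_i|g_i|\Big)-O(R),\tag9$$

where

$$E_e=\mu_e(\bar\rho_i^2-\bar\rho_j^2)+\beta s_e(g_i-g_j).$$

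The term $O(R)$ accounts for the cells that are not disks.

Distribute the surplus along the contact arcs by setting $d_e=x_iD_i+x_jD_j$. Since $P_ix_i=P_*$,

$$\sum_e\ell_ed_e\le\mathcal D.\tag{10}$$

Because $x_iy_i>e^{-1/2}$, we have

$$x_iD_i\ge c\min\{1,(x_i-1)^2+(y_i-1)^2\}.$$

Both $\kappa_{ij}$ and $z=\log(\rho_i/\rho_j)$ are bounded. Consequently,

$$\kappa_{ij}^2+z^2\le Cd_e.\tag{11}$$

**Lemma 5.** *If $\delta$ and $\eta$ are small enough, then $E_e\le0.8\,\ell_ed_e$.*

*Proof.* Write $\kappa=\kappa_{ij}$ and $d=d_e$. Both $\bar\rho^2$ and $g$ are nondecreasing in $\log\rho$, with slope at most $2e^{2\delta}$. If $z\le0$, then $E_e\le\varepsilon\ell_ed$ by (11). If $z>0$, then

$$E_e\le(1+C\delta+\varepsilon)\,\ell_e\,\kappa\,\big[2\min(z,2\delta)+2\beta z\big].\tag{12}$$

Put $v=\log(y_j/y_i)\ge0$, so that $x_i/x_j=e^{v+z}$.

Suppose first that $d$ is below a small absolute constant $d_0$. Then $x_i,y_i,x_j,y_j$ are near 1. Up to factors $1+O(\sqrt d)$, we have $\kappa=v/2$ and

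$$d\ge\log^2x_i+\log^2x_j\ge(v+z)^2/2\ge2vz .$$

Hence $\kappa z\le0.3\,d$, and (12) gives the claim.

Now suppose $d\ge d_0$. The first term in (12) is at most $C\delta\ell_ed$. Since $14\beta<0.72$, it suffices to prove that $\kappa z\le7d$. By (2) and $\rho_j^2>1/e$,

$$\kappa z=\frac J{\rho_j}\le e\,x_jy_jJ,\qquad J=\frac{(e^v-1)z}{1+e^{v+z}} .$$

Clearly $J\le ze^{-z}\le1/e$. If $y_j\ge2$, then $\varphi(y_j)\ge0.15\,y_j$, and so $\kappa z\le x_jy_j\le7d$.

For the remaining case, use $(e^v-1)z\le(e^v-1)(e^z-1)\le(e^{(v+z)/2}-1)^2$ and the Cauchy–Schwarz inequality:

$$J\le\frac{(\sqrt{x_i}-\sqrt{x_j})^2}{x_i+x_j}\le(\sqrt{x_i}-1)^2+(\sqrt{x_j}-1)^2\le D_i+D_j .$$

Since $x_j\le x_i$ and $y_j<2$, we obtain $\kappa z\le2e\,d<7d$. □

**Lemma 6.** *For small $\delta$,*

$$\sum_i|n_i-6\chi_i|\le C(\mathcal D+\Psi),\qquad N+\sum_i|g_i|\le C\delta^{-2}(\mathcal D+\Psi).$$

*Proof.* Let $\Psi_i$ be the part of $\Psi$ belonging to $A_i$. A corner with $\theta\ge\pi/6$ occupies a length at least $c$ of $\partial A_i$. Any other corner contributes at least $c$ to $\Psi_i$. Since $P_i\le\sqrt e\,|A_i|\le C(1+D_i)$, it follows that

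$$n_i\le C(1+D_i+\Psi_i).\tag{13}$$

There are at most $\Psi/\delta^2$ corners with a bad angle. A cell with $|\log\rho_i|>\delta$ has $D_i\ge c\delta^2$ and $|g_i|\le C$, while all other cells have $g_i=0$. With (13), this proves the second bound.

For the first bound, let $X_i=D_i+\Psi_i+\sum_{e\subset\partial A_i}\ell_ed_e$. If $X_i\le1$, then $n_i$ and $P_i$ are bounded. By (11) and the Cauchy–Schwarz inequality,

$$\frac\pi3|n_i-6\chi_i|\le\sum_{\text{corners of }A_i}\Big|\theta-\frac\pi3\Big|+\sum_{e\subset\partial A_i}s_e\le C\big(\delta+\sqrt{X_i}\big).$$

Since $n_i-6\chi_i$ is an integer, it vanishes unless $X_i\ge c$. By (13), $|n_i-6\chi_i|\le CX_i$ in every case. Now sum over $i$ and use (10). □

*Proof of Theorem 1.* Choose $\delta$ small, and then $\eta$ small. Inequalities (9) and (10), with Lemmas 5 and 6, give

$$\mathcal G\ge\tau\sum_i\omega_i-\mathcal D-O(R).$$

Add (3). The surplus cancels, and Lemma 2 yields $S\ge(P_*+\tau)S/\gamma-o(S)$. Letting $R\to\infty$, we obtain

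$$\gamma\ge2\sqrt{|K|\gamma}+a-|K|,\qquad\text{that is,}\qquad\big(\sqrt\gamma-\sqrt{|K|}\big)^2\ge a .$$

Since $\gamma\ge4|K|$, this says $\sqrt\gamma\ge hex(K)$. □

## 4 Example: Weights That Defeat the Honeycomb

For the octagon $K_u$, a nearly vertical boundary can be bent at no cost in length. A bend transfers area from a cell to its neighbor, and it changes the number of corners that each can profitably round. The construction below exploits this.

*Proof of Theorem 2.* We have $|K_u|=4/(1+u)$. Deleting one side of $K_u$ and extending its two neighbors adds a triangular cap of area

$$T=\frac{u(1-u)}{(1+u)(1+u^2)}=u-2u^2+O(u^3).$$

Every side of a minimal hexagon for $K_u$ contains a side of $K_u$. Otherwise the side could be rotated about a vertex. At a critical position we have $l_+=l_-$, and (5) with $\varrho=0$ is negative because $\theta_++\theta_-<\pi$. This contradicts minimality.

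Thus $a(K_u)=|K_u|+2T=4-2u+O(u^3)$, and

$$hex(K_u)=4-\frac32u+\frac{88}{128}u^2+O(u^3).\tag{14}$$

In the perimeter of $K_u$, a segment $(dx,dy)$ has length $|dx|$ if $|dy|\le u|dx|$. It has length $|dy|$ if $|dx|\le u|dy|$.

Let $b=1+u$. Let $Z(x)$ be the hexagon obtained as the Minkowski sum of the segments with vectors $x(1,u)$, $b(1,-u)$, and $(0,2)$. It has perimeter $2(x+b)+4$ and area $2(x+b)+2uxb$.

Put $x_1=b-11u/8$ and $x_2=b+11u/8$. Place copies of $Z(x_1)$ and $Z(x_2)$ alternately in a row, joined along their vertical sides. The top and bottom of this row are translates of the same periodic zigzag, so translates of the row tile the plane. The mean area per tile is

$$4b+2ub^2=4+6u+4u^2+O(u^3).$$

Now make two changes.

1. Replace each vertical side by two segments with the same endpoints, in the directions $(\pm u,1)$. Let them meet at half height, inside the copy of $Z(x_2)$. Perimeters are unchanged. Each copy of $Z(x_1)$ gains area $2u$, and each copy of $Z(x_2)$ loses as much.
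2. The four outer corners of each indented tile now have the same side directions as the tip of a cap. Cut from each a copy of the cap scaled by $1/2$. Each cut removes area $T/4$ and perimeter $T$. The perimeter figure holds because a polygon circumscribed about $K_u$ has perimeter equal to twice its area.

Let $A_1$ be the resulting convex cell and $A_2$ the nonconvex one. Up to $O(u^3)$,

$$h(A_1)=\frac{8+\frac54u}{4+\frac{21}4u+\frac54u^2}=2\Big(1-\frac{37}{32}u+\frac{617}{512}u^2\Big),$$

$$h(A_2)=\frac{8+\frac{11}4u+8u^2}{4+\frac{23}4u+\frac{35}4u^2}=2\Big(1-\frac{35}{32}u+\frac{197}{512}u^2\Big).$$

The square root of the mean area is $2(1+\frac34u+\frac7{32}u^2)+O(u^3)$. Multiplying it by the mean of the two ratios gives

$$opt(K_u)\le4-\frac32u+\frac{87}{128}u^2+O(u^3).$$

Comparison with (14) proves the inequality.

Finally, take a large integer $m$, and give weight 1 to the eight displacements $(\pm m,\pm1)$ and $(\pm1,\pm m)$. The associated body is a multiple of $K_{1/m}$. By continuity, the strict inequality survives when the nearest neighbors receive a sufficiently small positive weight. □

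By Section 2.1, no packing by translates of one convex set is optimal for these stencils.

## 5 Relationship to the Eigenvalue Relaxation

Cheeger inequalities compare cuts with eigenvalues up to a multiplicative loss. On a blank image, our results give an asymptotic equality.

Let $F$ be constant, and suppose $n\ll k\ll n^2$. Let $\lambda_k$ be the $k$th smallest eigenvalue of the system $(\mathbf D-\mathbf W)y=\lambda\mathbf Dy$ of [17]. Let $\Sigma=\sum_z w(z)zz^T/\sum_z w(z)$.

Imposing periodic boundary conditions changes $O(n)$ rows and columns of the system, and so shifts eigenvalue indices by $O(n)$. The periodic system is diagonal in the Fourier basis. Counting its frequencies gives $\lambda_k\sim2\pi\sqrt{\det\Sigma}\;k/n^2$. Under the hypotheses of the Corollary, therefore,

$$Ncut_k\sim\frac{\sqrt{|K_w|}+\sqrt{a(K_w)}}{\sqrt{2\pi}\,(\det\Sigma)^{1/4}}\;k\sqrt{\lambda_k}.$$

As $\sigma_X$ and $r/\sigma_X$ tend to infinity, the coefficient tends to $(\sqrt\pi+12^{1/4})/(2\pi)=0.578\ldots$.

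## 6 Relationship to Other Honeycomb Theorems

Continuum limits of graph cuts with a fixed number of parts were established for point clouds in [10].

For the Euclidean perimeter, the minimization of $\sum h(A_i)$ was introduced by Caroccia [7], who conjectured the honeycomb asymptotics. Bucur, Fragalà, Velichkov, and Verzini [6] proved them for convex cells. Bucur and Fragalà [5] removed convexity for the *maximum* of the ratios, using the inequality of Hales [11]. The case $K=B$ of Theorem 1 is the inequality for the sum conjectured in [7]. A recent preprint [19] treats the maximum of first Dirichlet eigenvalues.

In normed planes, Lángi and Wang [13] studied the perimeter of convex tilings, and regular polygonal norms are considered in [18]. These works concern perimeter at prescribed area. Theorem 2 uses both unequal areas and nonconvex cells, and does not bear on that problem.

Several of our tools are classical. The map $\Phi$ in Lemma 2 is a version of Maxwell's reciprocal figure for a system of forces in equilibrium [15]. Counting corners of circumscribed polygons is Fejes Tóth's method [9]. Shrinking a body without changing its minimal hexagon goes back to Mahler [14]. The function $U$ in Lemma 3 is a subaction in the sense of Aubry–Mather theory [2].

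## 7 Conclusion

For a fixed stencil whose polygon is sufficiently close to an ellipse, a honeycomb gives the exact asymptotic value of the $k$-way normalized cut. For some other stencils, a pattern with two different segments does strictly better.

Our positive results concern the optimal value. They do not describe every optimal segmentation. We have not computed $\eta$ or $r_0$, so we do not decide the case of the eight-neighbor stencil, or of the particular parameters used in the experiments of [17]. The value of $opt(K_u)$ also remains open.

## Appendix: From Pixels to Packings

*Proof of Proposition 1.* Write $K=K_w$, $d=\sum_z w(z)$, and $h_0=opt(K)\sqrt k/n$. For a pixel set $A$, put

$$q(A)=\frac{cut(A,V-A)}{h_0\,assoc(A,V)}.$$

We must show that the minimum of $\sum q(A_i)$ is $k+o(k)$. Constants may now depend on $w$, $F$, and $\sigma_I$. Since $F$ is bounded, all edge weights lie between $cw$ and $w$.

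Fix $\zeta>0$, and consider a grid of squares of side $n/m$. Call a square *good* if its threefold enlargement lies inside the image and $F$ oscillates by at most $\zeta$ on that enlargement. The map $F$ is Riemann integrable. So, for a large fixed $m$ and every shift of the grid, the other squares contain at most $\zeta n^2$ pixels. In a good square, all weights are $(1-O(\zeta))w$.

*Lower bound.* Cut a given $k$-way partition along a randomly shifted grid. For each segment, the expected increase in the total cut of its pieces is at most $Cm/n$ times its association. Choose a shift for which the sum of these relative increases is at most $Ckm/n=o(kh_0)$. Replace each segment by its best piece $A_i'$. Then

$$\sum_i q(A_i')\le\sum_i q(A_i)+o(k).$$

We need only examine pieces with $q\le3/2$. Tile the image by rectangles with sides between $c_1/h_0$ and $2c_1/h_0$, for a small constant $c_1$. By the relative isoperimetric inequality for grids, a set that occupies at most half of every tile has $q>3/2$. Hence each piece under consideration holds a majority of some tile. Only $O(\zeta k)$ of them can lie outside good squares.

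For each remaining piece, let $f$ be the indicator of the union of its unit pixel squares. Put

$$\Pi=\frac1{2d}\sum_z w(z)\,\|f(\cdot+z)-f\|_1 .$$

Then $\Pi\le(1+O(\zeta))\,h_0\,q(A_i')\,\|f\|_1$. Since the stencil contains the nearest neighbors,

$$\|f(\cdot+y)-f\|_1\le C|y|\,\Pi\qquad\text{for all }y\in\mathbb R^2.$$

Let $\tilde f$ be the convolution of $f$ with a smooth, compactly supported probability density at scale $b=h_0^{-1/2}$. Then

$$\|\tilde f-f\|_1\le Cb\,\Pi,\qquad\|D^2\tilde f\|_1\le C\Pi/b.$$

By Taylor's formula, $\|z\cdot\nabla\tilde f\|_1\le\|f(\cdot+z)-f\|_1+C\Pi/b$ for each $z$ in the stencil. The support function of $K$ is $\frac1{2d}\sum_z w(z)|z\cdot\nu|$. The coarea formula therefore gives a level $s\in(s_0,1-s_0)$, where $s_0=h_0^{1/4}$, such that

$$P(\{\tilde f>s\})\le(1+o(1))\,\Pi .$$

The *core* $\{\tilde f\ge1-s_0\}$ has area at least $(1-o(1))\|f\|_1$. The functions $\tilde f$ of different pieces sum to at most 1, so each core is disjoint from the level sets chosen for the other pieces.

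For any two level sets $G$ and $G'$, we have $P(G\setminus G')+P(G'\setminus G)\le P(G)+P(G')$. Thus their overlap can be removed from one of them without increasing its perimeter. Do this for every pair. The resulting sets $G_i$ are disjoint, retain their cores, lie in the image square, and satisfy

$$h(G_i)\le(1+O(\zeta)+o(1))\,h_0\,q(A_i').$$

Suppose there are $k'$ of them. Repeating the image square periodically and using the definition of $opt$, we obtain

$$\sum_i\Big(3-\frac{2h(G_i)}{h_0}\Big)\le3k'-\frac{2k'^{3/2}}{\sqrt k}\le k .$$

Pieces with $q>3/2$ have $3-2q<0$. Hence, over all $k$ pieces,

$$\sum_i\big(3-2q(A_i')\big)\le(1+O(\zeta)+o(1))\,k.$$

This gives $\sum q(A_i)\ge(1-O(\zeta)-o(1))\,k$.

*Upper bound.* Fix a periodic packing within $\zeta$ of optimal. Dilate it so that its area per cell is $(1-C\zeta)n^2/k$, and keep the complete periods whose cells lie in good squares. For a suitable $C$, their cells number between $(1+\zeta)k$ and $(1+O(\zeta))k$.

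Sample these cells on a uniformly shifted copy of $\mathbb Z^2$. For a cell $G$, the expected cut is at most

$$\tfrac12\sum_z w(z)\,\|1_G(\cdot+z)-1_G\|_1\le d\,P(G).$$

Its number of pixels has mean $|G|$, and mean absolute deviation at most $CP(G)=o(|G|)$.

By Markov's inequality, some shift has two properties. First, all but $o(k)$ cells have $(1+o(1))|G|$ pixels. Second, the sum of the cuts, each divided by $d|G|$, is at most $(1+\zeta)\sum h(G)$. Choose $k-1$ of the nonexceptional cells as segments. Their values of $q$ sum to at most $(1+O(\zeta)+o(1))k$.

The remaining pixels form the last segment. It contains the squares along the border, so its association is at least $c(\zeta)n^2$. Its cut is at most the sum of the other cuts, which is $O_\zeta(h_0n^2)$. Its value of $q$ is therefore $O_\zeta(1)$.

Letting $\zeta\to0$ in both bounds completes the proof. □
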